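# Sharp Limits of Bootstrap Error Estimation for Sketched Ridge Regression with Rademacher and Near-Rademacher Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Among sketches with i.i.d. standardized entries, Rademacher entries minimize the first-order covariance of sketched ridge regression. We show that, in each fixed dimension $d\ge2$, they are also the only fixed entry law with finite eighth moment for which the paired-row bootstrap lacks asymptotically correct coverage uniformly over the data.

Let $m$ be the sketch size, $1+\gamma$ the fourth moment of the entries, and $\kappa$ a bound on the condition number of the regularized Gram matrix. We impose a moment condition on the entries and let the number of replicates diverge. For fixed $d\ge2$, the refitted and linearized bootstraps are uniformly exact if and only if $m(\gamma+1/\kappa)\to\infty$. Otherwise, no statistic of the sketch estimates the error quantile within a constant factor with probability tending uniformly to one. For growing $d$ and unrestricted conditioning, the linearized bootstrap is uniformly exact if and only if $m\gamma/d^2\to\infty$.

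With Rademacher entries and unrestricted conditioning, the worst-case limiting coverage of the linearized bootstrap is at most $\mathbb P(\chi^2_{d-1}\le4z^2)$, where $z$ is the two-sided normal critical value. This bound is sharp in ratio as $d\to\infty$. At nominal level 95%, it equals 30% for $d=20$ and 0.025% for $d=40$. Restoring coverage requires multiplying the linearized bound by $\sqrt d/(2z)+O(1)$, whereas a factor independent of $d$ suffices for refitting.

## 1 Introduction

A sketch replaces the rows of a regression problem by $m$ random linear combinations of them. Its user wants a small coefficient error, together with a reliable bound on that error computed from the compressed rows. Narahara, Kawashima and Kanamori (2026), henceforth NKK, address both goals for ridge regression. They prove that bootstrapping the compressed rows gives an asymptotically exact error bound, and that a cheaper linearized bootstrap does too. They also prove that Rademacher entries minimize the first-order covariance among i.i.d. standardized entries.

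Their coverage theorem concerns data sequences whose Gram matrices and first-order covariances converge. This paper determines how far it extends to a guarantee over all data sets. We ask three questions.

- **Q1.** For which entry laws and condition numbers is coverage correct uniformly over the data?
- **Q2.** When it is not, can another method estimate the error quantile?
- **Q3.** How low can coverage fall, and what does linearization cost?

A diagonal problem shows the obstruction. Take $X=\operatorname{diag}(1,L,\dots,L)$, $y=e_1$ and $\lambda=1$. The first-order error of the first coefficient is proportional to the average of $s_{i1}^2-1$ over the sketch rows, so it vanishes for Rademacher entries. If $L^2\gg m$, the other coefficients have negligible errors. What remains is a second-order error of size $\chi^2_{d-1}/(4m)$, for which the linearized bootstrap reports a bound of order $\sqrt d/m$. The cancellation that makes the sketch optimal thus invalidates its error bound.

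The failure of the delta method and the bootstrap at a vanishing derivative is classical. So is the $\chi^2_k/4$ law of the corresponding Wald statistic (Drton and Xiao, 2016). We claim neither as new. Our contributions, all under Assumption 1 below, are the following.

1. **Uniform coverage.** Both bootstraps are uniformly exact when $m(\gamma+1/\kappa)/d^2\to\infty$. The dimension may grow, and the data need not converge (Theorem 1).
2. **A matching lower bound for every method.** For fixed $d\ge2$, this condition is necessary for either bootstrap. It is also necessary for uniform constant-factor estimation of the error quantile (Theorem 2).
3. **The price of a small fourth moment.** With unrestricted conditioning and $d\ge2$, the linearized bootstrap is uniformly exact precisely when $m\gg d^2/\gamma$ (Theorem 3).
4. **The worst case for Rademacher entries.** We describe all limits in fixed dimension. From them we obtain the large-$d$ worst-case coverage of the linearized bootstrap and a separation of order $\sqrt d$ from refitting (Theorem 4).

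## 2 Related work

### 2.1 Error estimation and inference under sketching

Lopes, Wang and Mahoney (2018) introduced the bootstrap of compressed rows for least squares. The ridge extension, the linearized procedure and the Rademacher comparison are due to NKK. Zhang, Lee and Dobriban (2023) and Wang, Zhang and Dobriban (2024) base inference under sketching on Gaussian limits. Keeping the fourth moment away from one is a familiar way to prevent degeneracy in such limits. Our results determine how close to one it may be.

Liu and Schäfer (2026) bound the bias of Gaussian-sketched ridge regression by order $d/m$ and reduce it by resampling. Such a bias suggests the scale $m\asymp d^2$, which also arises for projection parameters (Chang, Kuchibhotla and Rinaldo, 2023). Theorem 3 gives a necessary and sufficient condition for coverage, including the factor $1/\gamma$. El Karoui and Purdom (2018) and Clarté et al. (2024) study bootstrap failure in proportional dimension. The failures in Theorems 2 and 4 occur with $d$ fixed.

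### 2.2 Inference under first-order degeneracy

Chen and Fang (2019) give a general account of bootstrap inconsistency at a vanishing derivative. Bei and Navjeevan (2026) reduce local degeneracy to a Gaussian shift experiment and rule out regular estimation. Our lower bound uses the same kind of reduction, with a two-point argument in the spirit of Leeb and Pötscher (2006).

The closest precursor of Theorem 4 is Proposition 3.6 of Drton and Xiao (2016). It bounds the Wald statistic of a scalar homogeneous quadratic in $k$ Gaussian variables stochastically by $\chi^2_k/4$, with equality for a sum of squares. Our limits are vector-valued and inhomogeneous, and they can involve more than $d-1$ variables. They require a different argument, and for $d=2$ the bound $\chi^2_{d-1}/4$ is false for them.

### 2.3 Scope of the theory

We treat i.i.d. entries, Euclidean coefficient error and a fixed nominal level. The negative results are worst-case statements, and the hard data depend on $m$. Their Gram matrices diverge, so they lie outside NKK's assumptions and contradict none of their theorems.

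## 3 Problem formulation and sketching methods

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The vectors $N,N^*$ are independent standard Gaussians of the appropriate dimension, and $\chi_k$ is the norm of one in $\mathbb R^k$. Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$.

### 3.1 Ridge instances and the sketched estimator

An *instance* consists of $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\lambda>0$, with $n$ arbitrary. We absorb NKK's factor $n^{-1/2}$ into $X$ and $y$, and set
$$
H=X^\top X,\qquad \beta=(H+\lambda I)^{-1}X^\top y,\qquad r=y-X\beta .
$$
The sketch rows $s_1,\dots,s_m\in\mathbb R^n$ have i.i.d. entries distributed as a variable $s$ with mean zero and variance one. The compressed rows are $(\mathbf z_i,u_i)=(X^\top s_i,\,y^\top s_i)$. For nonnegative weights $w$, let
$$
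\beta(w)=\arg\min_b\Big\{\frac1m\sum_{i=1}^m w_i(u_i-\mathbf z_i^\top b)^2+\lambda\|b\|^2\Big\}.
$$
The sketched estimator is $\hat\beta=\beta(1,\dots,1)$. Its error is $\Delta=\hat\beta-\beta$, and $q$ denotes the $(1-\alpha)$-quantile of $\|\Delta\|$.

A *least-squares instance* has $\lambda=0$ and full column rank, with any convention for singular sketches. These are included only where we say so.

### 3.2 Entry laws and first-order covariance

Put $\gamma=\mathbb Es^4-1=\operatorname{Var}(s^2)$. Thus $\gamma=2$ for Gaussian entries, and $\gamma=0$ only for Rademacher entries. The first-order covariance is
$$
\Omega=\operatorname{Var}\{(H+\lambda I)^{-1}X^\top(s_1s_1^\top-I)r\}.
$$
NKK's formula for $\Omega$ (their Proposition 1 and Remark 1) is affine in $\gamma$, and gives
$$
\Omega=\Omega^{\rm Rad}+\tfrac\gamma2(\Omega^{\rm Gauss}-\Omega^{\rm Rad}),\qquad \Omega^{\rm Gauss}\succeq\Omega^{\rm Rad}. \tag{1}
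$$
If $\Omega=0$, then $\Delta=0$ almost surely. We exclude these trivial instances.

## 4 Bootstrap error bounds and uniform coverage

Let $w\sim\operatorname{Multinomial}(m;1/m,\dots,1/m)$ be independent of the sketch. The refitted and linearized perturbations are
$$
\hat\Delta^*=\beta(w)-\hat\beta,\qquad
\tilde\Delta^*=\Big(\frac1m\sum_i\mathbf z_i\mathbf z_i^\top+\lambda I\Big)^{-1}\frac1m\sum_i(w_i-1)\mathbf z_i(u_i-\mathbf z_i^\top\hat\beta).
$$
NKK's error bounds $\hat\epsilon$ and $\tilde\epsilon$ are the empirical $(1-\alpha)$-quantiles of $\|\hat\Delta^*\|$ and $\|\tilde\Delta^*\|$ over $B$ independent weight vectors.

For $\kappa\in[1,\infty]$, let $\mathcal D(d,\kappa)$ contain the instances with $d$ columns, $\Omega\ne0$ and $\operatorname{cond}(H+\lambda I)\le\kappa$. A bound $\epsilon$ is *uniformly exact* if
$$
\sup_{\mathcal D(d,\kappa)}\big|\mathbb P(\|\Delta\|\le\epsilon)-(1-\alpha)\big|\to0\qquad\text{as }m\to\infty .
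$$
Its *worst-case coverage* and *inflation factor* are
$$
\mathcal C(\epsilon)=\liminf_{m\to\infty}\inf_{\mathcal D(d,\kappa)}\mathbb P(\|\Delta\|\le\epsilon),\qquad
\mathcal I(\epsilon)=\inf\{t>0:\mathcal C(t\epsilon)\ge1-\alpha\}.
$$

## 5 Asymptotic theory

Unless declared fixed, the instance, $d$, $\kappa$, $B$ and the entry law may depend on $m$. The following assumption holds throughout.

**Assumption 1 (Entry moments and replicates).** We have $B\to\infty$. For a constant $K_0$, the entry laws satisfy $\gamma\le K_0$ and $\mathbb E(s^2-1)^4\le K_0\gamma^2$.

Every fixed standardized law with finite eighth moment satisfies the moment conditions, including the Rademacher law.

### 5.1 Uniform coverage

**Theorem 1 (Sufficient sketch size).** If $m(\gamma+1/\kappa)/d^2\to\infty$, then $\hat\epsilon$ and $\tilde\epsilon$ are uniformly exact.

Appendix B contains the proof.

*Remark 1 (Repairing the Rademacher sketch).* Suppose $d^2/m\to0$. Take $s=\sigma(1+\sqrt\gamma\,\sigma')^{1/2}$, where $\sigma,\sigma'$ are independent random signs and $d^2/m\ll\gamma\ll1$. Then both bounds are uniformly exact with $\kappa=\infty$. By (1), the sketch gives up only the vanishing fraction $\gamma/2$ of the Rademacher advantage over Gaussian entries.

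### 5.2 Hard instances and sharp thresholds

For a polynomial map $f$ with $f(0)=0$ and Jacobian $\partial f$, let $\hat c_f(x)$ and $\tilde c_f(x)$ be the $(1-\alpha)$-quantiles of
$$
\|f(x+N^*)-f(x)\|\qquad\text{and}\qquad\|\partial f(x)N^*\|.
$$
A sequence of instances *has limit $f$ at scale $\tau$* if
$$
\tau^{-1}(\|\Delta\|,\hat\epsilon,\tilde\epsilon)\rightsquigarrow(\|f(N)\|,\hat c_f(N),\tilde c_f(N)).
$$

Let $1\le k\le d-1$, $\mu\in\mathbb R^k$ and $L>0$, and let $T\in\mathbb R^{n\times k}$ satisfy $T^\top e_1=0$. Our hard instances, padded with zero columns if necessary, are
$$
X=[\,e_1,\ LT_\mu,\ 0\,],\qquad T_\mu=T+m^{-1/2}e_1\mu^\top,\qquad y=e_1,\qquad\lambda=1. \tag{2}
$$

**Proposition 1 (Limit of the hard instances).** Fix $k$ and $\mu$. Suppose $T^\top T\to I_k$, $m\gamma\to\eta^2<\infty$ and $2\sqrt m/L\to\zeta<\infty$. Then (2) eventually belongs to $\mathcal D(d,2L^2)$. At scale $1/(4m)$ it has limit
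$$
f(x_0,x)=(\eta x_0-2\mu^\top x-\|x\|^2,\ \zeta x),\qquad (x_0,x)\in\mathbb R\times\mathbb R^k. \tag{3}
$$

Appendix C contains the proof.

**Theorem 2 (Sharp threshold in fixed dimension).** Fix $d\ge2$. The following are equivalent.

- (a) $m(\gamma+1/\kappa)\to\infty$.
- (b) $\hat\epsilon$ is uniformly exact.
- (c) $\tilde\epsilon$ is uniformly exact.
- (d) There are a constant $K<\infty$ and possibly randomized statistics $\hat q$ of the compressed rows, $\lambda$ and the sketch matrix such that
$$\inf_{\mathcal D(d,\kappa)}\mathbb P(q/K\le\hat q\le Kq)\to1 .$$

If (a) fails, then $\mathcal C(\hat\epsilon)<1-\alpha$ and $\mathcal C(\tilde\epsilon)<1-\alpha$.

Appendix D contains the proof. In particular, take $\kappa=\infty$ and a fixed law with finite eighth moment. Then either bootstrap is uniformly exact if and only if the law is not Rademacher.

**Theorem 3 (Sharp threshold for linearization in growing dimension).** Let $\kappa=\infty$, and let $d\ge2$ depend arbitrarily on $m$. Then $\tilde\epsilon$ is uniformly exact if and only if $m\gamma/d^2\to\infty$. Otherwise $\mathcal C(\tilde\epsilon)<1-\alpha$.

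Appendix E contains the proof. Together with (1), this gives a trade-off: the covariance in excess of the optimum is proportional to $\gamma$, while the required sketch size is proportional to $1/\gamma$.

### 5.3 The worst case for Rademacher entries

To show that no data are much worse than (2), we describe every possible limit.

**Proposition 2 (Limits under Rademacher entries).** Fix $d\ge2$ and use Rademacher entries. Every sequence of ridge instances, or of least-squares instances, with $\Omega\ne0$ has a subsequence with a limit $f\not\equiv0$. Either $f$ is linear, or it has the form
$$
f(x,\bar x)=(f_1(x,\bar x),\,Dx),\qquad f_1=b^\top\bar x+x^\top(\ell+J\bar x)+x^\top Qx, \tag{4}
$$
with $x\in\mathbb R^{d-1}$, vectors $b,\ell$, matrices $D,J$ and a symmetric matrix $Q$. For least-squares instances, a nonlinear limit also satisfies $\{\mathbb Ef_1(N)\}^2\le36\operatorname{Var}f_1(N)$.

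Appendix F contains the proof.

**Theorem 4 (Worst-case coverage and inflation).** Use Rademacher entries and $\kappa=\infty$. Write $\mathcal C_d$ and $\mathcal I_d$ for $\mathcal C$ and $\mathcal I$ at fixed $d\ge2$.

(i) For every $d$ we have $\mathcal C_d(\tilde\epsilon)\le\mathbb P(\chi^2_{d-1}\le4z^2)$, and
$$
\lim_{d\to\infty}\frac{\mathcal C_d(\tilde\epsilon)}{\mathbb P(\chi^2_{d-1}\le4z^2)}=1 .
$$

(ii) For a constant $C_\alpha$ depending only on $\alpha$,
$$
\Big|\mathcal I_d(\tilde\epsilon)-\frac{\sqrt d}{2z}\Big|\le C_\alpha,\qquad \mathcal I_d(\hat\epsilon)\le C_\alpha .
$$

(iii) If the infimum is taken over least-squares instances instead, then $\mathcal I_d(\tilde\epsilon)\le C_\alpha$.

Appendix G contains the proof. The unbounded inflation factor therefore needs three ingredients together: Rademacher entries, linearization and the ridge penalty.

*Remark 2 (Sketch-size selection).* Run NKK's Bonferroni rule with linearized bounds, Rademacher entries, $K$ candidates and tolerance $t$. Let $m$ be the smallest candidate. In (2), take $k=d-1$, $\mu=0$, orthonormal columns in $T$ and $L=m$, and multiply $y$ by $4mt/k^{3/4}$. By Proposition 1, the rule selects $m$ and the error exceeds $t$ with limiting probability
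$$\mathbb P(2z'\chi_k\le k^{3/4}<\chi_k^2),\qquad z'=\Phi^{-1}(1-\alpha/(2K)).$$
This probability tends to one as $d\to\infty$.

## 6 Numerical illustration

Table 1 evaluates the limiting formulas for the diagonal example of Section 1. The entries are chi-square calculations, not simulation results.

**Table 1.** Linearized bootstrap with Rademacher entries and nominal coverage 0.95, as $m\to\infty$ and $L^2/m\to\infty$.

| $d$ | 10 | 20 | 30 | 40 |
|---|---|---|---|---|
| Limiting coverage | 0.919 | 0.301 | 0.018 | 0.00025 |
| Inflation needed for this example | 1.05 | 1.40 | 1.66 | 1.88 |

## 7 Discussion

### 7.1 Interpretation of the hard instances

The instances (2) combine poorly scaled features with an indicator for one observation that carries almost all of the residual. Some concentration of the residual is unavoidable. If $\max_ir_i^2\le(1/2-\delta)\|r\|^2$ for a fixed $\delta>0$, then the variances $v_j^2$ of Appendix A are at least $2\delta$. The first case in the proof of Theorem 1 then gives uniform exactness whenever $d^2/m\to0$, even for Rademacher entries. Remark 1 removes the need to know this about the residual.

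### 7.2 Scope and possible extensions

We have not determined the sharp threshold for refitting when $d$ grows, or the exact worst-case coverage for small $d$. The inequality in Theorem 4(i) is strict at $d=2$, because its right side exceeds $1-\alpha$ while Theorem 2 gives undercoverage. Theorem 2(d) concerns estimation of the quantile and does not exclude conservative error bounds.

## 8 Conclusion

For fixed $d\ge2$, NKK's coverage theorem holds uniformly over all nontrivial data for every fixed entry law with finite eighth moment, except the law that minimizes the first-order covariance. Under Assumption 1, the boundary $m(\gamma+1/\kappa)\to\infty$ is the same for both bootstraps and for any constant-factor estimator of the error quantile. Under Rademacher entries, linearization costs a factor of order $\sqrt d$ relative to refitting in the worst case.

## Appendix A. Notation and tools used in the proofs

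Uniform statements are proved along arbitrary sequences of instances, passing to subsequences when convenient. The symbols $\mathbb P^*$ and $\mathbb E^*$ condition on the sketch. Stochastic orders refer to the joint law of the sketch and one weight vector. By Markov's inequality, an $o_p(1)$ term is also conditionally negligible, in probability. Constants $c,C$ do not depend on $m$, $d$ or the instance.

**Cited inequalities.**

- **(CW)** A nonzero polynomial $p$ of degree at most $j$ satisfies $\mathbb P\{|p(N)|\le\varepsilon(\mathbb Ep(N)^2)^{1/2}\}\le C_j\varepsilon^{1/j}$ in every dimension (Carbery and Wright, 2001).
- **(HC)** A multilinear quadratic $Y$ in independent standardized variables with fourth moments at most $K$ satisfies $\mathbb EY^4\le C_K(\mathbb EY^2)^2$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3).
- **(DKW)** The empirical distribution function of $B$ i.i.d. variables has uniform error above $\varepsilon$ with probability at most $2e^{-2B\varepsilon^2}$ (Massart, 1990).

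**The error map.** Let $\Theta$ and $\Theta^*$ be the averages of $s_is_i^\top-I$ with weights $1$ and $w_i-1$, respectively. For symmetric $F\succeq-I$, put
$$
\Psi(F)=(H+\lambda I+X^\top FX)^{-1}X^\top Fr .
$$
Since $X^\top r=\lambda\beta$, this is the ridge solution with weight matrix $I+F$, minus $\beta$. Hence
$$
\Delta=\Psi(\Theta),\quad \hat\Delta^*=\Psi(\Theta+\Theta^*)-\Psi(\Theta),\quad \tilde\Delta^*=\tfrac{d}{dt}\Psi(\Theta+t\Theta^*)\big|_{t=0}. \tag{A.1}
$$

**Singular-value coordinates.** When using these coordinates, append zero rows so that $n\ge d$, and rescale $y$ so that $\|r\|=1$. Write $X=U\Sigma V^\top$, where $U$ has orthonormal columns $U_1,\dots,U_d$. Define $P=\operatorname{diag}(p_j)$ and $W=\operatorname{diag}(\omega_j)$ by
$$
p_j=\frac{\sigma_j^2}{\sigma_j^2+\lambda},\qquad \omega_j=\frac{\sigma_j}{\sigma_j^2+\lambda},
$$
ordered so that $\omega_1=\max_j\omega_j$. Put $M=U^\top\Theta U$ and $g=U^\top\Theta r$. Define $M^*,g^*$ in the same way from $\Theta^*$, and $M^{(i)},g^{(i)}$ from $s_is_i^\top-I$.

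The identity $(\Sigma^2+\lambda I+\Sigma M\Sigma)W=\Sigma(I+MP)$ gives
$$
V^\top\Psi(\Theta)=Wh,\qquad h=(I+MP)^{-1}g. \tag{A.2}
$$
The same formula holds with any $F\succeq-I$ in place of $\Theta$. Finally, set
$$
\xi(a,b)=a^\top(s_1s_1^\top-I)b,\qquad v_j^2=\operatorname{Var}\xi(U_j,r),
$$
$$
\nu^2=\operatorname{tr}\Omega=\sum_j\omega_j^2v_j^2,\qquad \varrho^2=\sum_jp_j^2v_j^2 .
$$

**Lemma 1 (Quadratic forms).**

(i) For all vectors $a,b,a',b'$,
$$\operatorname{Cov}\{\xi(a,b),\xi(a',b')\}=(a^\top a')(b^\top b')+(a^\top b')(b^\top a')+(\gamma-2)\sum_ia_ib_ia_i'b_i'.$$

(ii) For unit vectors $a,b$, we have $\min(1,\gamma/2)\le\operatorname{Var}\xi(a,b)\le2+\gamma$.

(iii) For a unit vector $b$ and orthonormal $a,a'$, we have $\operatorname{Var}\xi(a,b)+\operatorname{Var}\xi(a',b)\ge1/3$.

(iv) Every vector $Y$ that is a linear function of $s_1s_1^\top-I$ satisfies $\mathbb E\|Y\|^4\le C(\mathbb E\|Y\|^2)^2$.

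*Proof.* The entries of $s_1s_1^\top-I$ on and above the diagonal are uncorrelated. They have variance $\gamma$ on the diagonal and $1$ above it, which gives (i).

For unit vectors, $\operatorname{Var}\xi(a,b)=V_0+\gamma\sum_ia_i^2b_i^2$, where
$$
V_0=\sum_{i<l}(a_ib_l+a_lb_i)^2=1+(a^\top b)^2-2\sum_ia_i^2b_i^2 .
$$
This gives (ii).

The sum in (iii) is unchanged when $a,a'$ are rotated in their plane. We may therefore assume $a_j=0$ at an index $j$ maximizing $|b_j|$. The two expressions for $V_0$ then give $V_0\ge\max(b_j^2,1-2b_j^2)\ge1/3$.

For scalar $Y$ in (iv), the diagonal and off-diagonal parts are uncorrelated. Assumption 1 gives the inequality for the first, which is a sum of independent centered terms. (HC) gives it for the second, and Minkowski's inequality combines the two. Cauchy–Schwarz extends the result to vectors. ∎

## Appendix B. Proof of Theorem 1: uniform coverage

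**Lemma 2 (Remainders).** Suppose $d^2=O(m)$. Then $\|M\|_{\rm op}+\|M^*\|_{\rm op}=o_p(1)$. Moreover, $V^\top\Delta$ has the form $W(g+R)$, and $V^\top\hat\Delta^*$ and $V^\top\tilde\Delta^*$ have the form $W(g^*+R)$. In each case $\|R\|=O_p(\sqrt d\,\varrho/m)$.

*Proof.* Let each of $a,b$ be one of the weight vectors $(1)_i$ and $(w_i-1)_i$. Their entries have bounded fourth moments and are independent of the sketch. Write $M_a$ and $g_b$ for the corresponding weighted averages.

Lemma 1 gives $\mathbb E\|M^{(1)}\|_F^4\le Cd^4$, and $\mathbb E\|M^{(1)}x\|^2\le Cd\|x\|^2$ for fixed $x$. Expand the trace and use $\operatorname{tr}\{(M^{(1)}M^{(2)})^2\}\le\operatorname{tr}\{(M^{(1)})^2(M^{(2)})^2\}$. This yields
$$
\mathbb E\operatorname{tr}M_a^4\le C\big\{m^{-3}\mathbb E\|M^{(1)}\|_F^4+m^{-2}\|\mathbb E(M^{(1)})^2\|_F^2\big\}\le C\Big(\frac{d^4}{m^3}+\frac{d^3}{m^2}\Big)\to0 ,
$$
which proves the first claim.

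Next, $m^2M_aPg_b=\sum_{i,l}a_ib_lM^{(i)}Pg^{(l)}$. Terms with $i\ne l$ are uncorrelated unless their index sets coincide, so their sum has second moment at most $Cm^2d\varrho^2$. For $i=l$, Cauchy–Schwarz and Lemma 1 give
$$
\|\mathbb EM^{(1)}Pg^{(1)}\|\le C\sum_jp_jv_j\le C\sqrt d\,\varrho,\qquad \mathbb E\|M^{(1)}Pg^{(1)}\|^2\le Cd^2\varrho^2 .
$$
The diagonal sum therefore has second moment at most $C(m^2d+md^2)\varrho^2$. Thus $\|M_aPg_b\|=O_p(\sqrt d\,\varrho/m)$.

Now apply $h-g=-(I+MP)^{-1}MPg$ at $(M,g)$ and at $(M+M^*,g+g^*)$. This handles $\Delta$ and $\hat\Delta^*$. The same bounds handle
$$
V^\top\tilde\Delta^*=W(I+MP)^{-1}\{g^*-M^*Pg-M^*P(h-g)\}. \qquad∎
$$

Let $\Omega_0=V^\top\Omega V/\|\Omega\|_F$, and let $G_m$ be the distribution function of $N^\top\Omega_0N$. This variable has variance $2$, so (CW) gives
$$
\sup_t\{G_m(t+\varepsilon)-G_m(t-\varepsilon)\}\le C\sqrt\varepsilon. \tag{B.1}
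$$

**Lemma 3 (Squared norms).** Suppose $d^2/m\to0$. The distribution function of $m\|Wg\|^2/\|\Omega\|_F$ is uniformly within $o(1)$ of $G_m$. The conditional distribution function of $m\|Wg^*\|^2/\|\Omega\|_F$ is uniformly within $o_p(1)$ of $G_m$.

*Proof.* We use Lindeberg replacement for squared norms, as in Xu, Zhang and Wu (2014). For a centered vector $Y$ with covariance $\Gamma$, put
$$
\mu_1=\mathbb E\|Y\|^4,\qquad \mu_2^4=\mathbb E(Y^\top\Gamma Y)^2+\mu_1^2/m .
$$
Let $S$ be $m^{-1/2}$ times a sum of at most $m$ independent vectors, each distributed as $Y$ or as $N(0,\Gamma)$. Let $Y'$ be one more such vector. Conditioning on $Y'$ shows that $\mathbb E(S^\top Y')^4\le C\mu_2^4$.

Adding $Y'/\sqrt m$ to $S$ changes $\|S\|^2$ by $\delta_1+\delta_2$, where $\delta_1=2S^\top Y'/\sqrt m$ and $\delta_2=\|Y'\|^2/m$. If $\phi$ has three bounded derivatives, then $\phi(\|S\|^2)$ changes by
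$$
\phi'(\|S\|^2)(\delta_1+\delta_2)+\tfrac12\phi''(\|S\|^2)\delta_1^2+O(|\delta_1|^3+|\delta_1|\delta_2+\delta_2^2).
$$
The expectations of the explicit terms depend on the law of $Y'$ only through $\Gamma$. Replacing all $m$ copies of $Y$ by Gaussians therefore changes the expectation of $\phi$ by at most
$$
C_\phi\{(\mu_2^3+\mu_2\sqrt{\mu_1})/\sqrt m+\mu_1/m\}, \tag{B.2}
$$
uniformly over translates of $\phi$.

Put $Y_i=Wg^{(i)}/\|\Omega\|_F^{1/2}$. For $Y=Y_1$, Lemma 1(iv) gives $\mu_1\le Cd$ and $\mathbb E(Y^\top\Omega_0Y)^2\le C$. Thus (B.2) tends to zero.

For the bootstrap, $Y$ is uniform on the points $Y_i-\bar Y$. Markov's inequality gives $\mu_1=O_p(d)$ and $\mathbb E^*(Y^\top\Omega_0Y)^2=O_p(1)$. Both the Frobenius norm and the trace of $\Gamma-\Omega_0$ are $O_p(\sqrt{d/m})$. Hence $\mu_2^4=O_p(1+d^2/m)$, and (B.2) is $o_p(1)$. Also, $N^\top(\Gamma-\Omega_0)N$ has conditional mean and variance $o_p(1)$.

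In both cases, smooth approximation of indicators and (B.1) finish the proof. ∎

*Proof of Theorem 1.* The hypothesis implies $d^2/m\to0$. We show that
$$
m|g^\top W^2R|+m\|WR\|^2=o_p(\|\Omega\|_F). \tag{B.3}
$$
The argument also covers $g^*$, whose covariance is $1-1/m$ times that of $g$. Along a subsequence, one of two cases holds.

*Case $m\gamma/d^2\to\infty$.* Lemma 1(ii) gives $v_j^2\ge c\gamma$. The diagonal entries of $V^\top\Omega V$ are $\omega_j^2v_j^2$, so
$$
\omega_1^2\le\frac{\|\Omega\|_F}{c\gamma},\qquad m\,\mathbb E\|W^2g\|^2=\sum_j\omega_j^4v_j^2\le\frac{\|\Omega\|_F^2}{c\gamma}.
$$
Since $\varrho\le C\sqrt d$, we have $\|R\|=O_p(d/m)$. The left side of (B.3) is therefore $O_p(\|\Omega\|_F\,d/\sqrt{m\gamma})$.

*Case $m/(\kappa d^2)\to\infty$.* Since $p_j=\sigma_j\omega_j$, we have $\omega_1\varrho\le\omega_1\sigma_{\max}\nu\le\sqrt\kappa\,\nu$. Thus $\|WR\|=O_p(\nu\sqrt{\kappa d}/m)$, while $\|Wg\|=O_p(\nu/\sqrt m)$. Because $\nu^2\le\sqrt d\,\|\Omega\|_F$, the left side of (B.3) is $O_p(\|\Omega\|_F\,d\sqrt{\kappa/m})$.

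By (B.1) and (B.3), Lemma 3 holds with $\Delta$, $\hat\Delta^*$ and $\tilde\Delta^*$ in place of their linear terms. Fix a small $\delta>0$, and let $\epsilon$ be either bound. By (DKW), $m\epsilon^2/\|\Omega\|_F$ lies between the deterministic numbers $G_m^{-1}(1-\alpha\pm\delta)$ with probability tending to one. Coverage is therefore within $\delta+o(1)$ of $1-\alpha$. Let $\delta\downarrow0$. ∎

## Appendix C. Proof of Proposition 1: the hard instances

**Lemma 4 (Passage to a limit).** Suppose $\Psi(F)=\tau O_m\psi_m(Z_m(F))$, where $\tau>0$, $O_m$ is a linear isometry, and $Z_m$ is a linear map into a fixed Euclidean space. Suppose also that $\operatorname{Var}Z_m(\Theta)\to AA^\top$, and that $\psi_m$ converges in $C^1$ on compact sets to a polynomial map $\psi$. Then the instances have limit $f(x)=\psi(Ax)$ at scale $\tau$. Moreover, $q/\tau$ converges to the $(1-\alpha)$-quantile of $\|f(N)\|$.

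*Proof.* Write $Z=Z_m(\Theta)=m^{-1/2}\sum_iY_i$. The $Y_i$ are i.i.d. and centered, and Lemma 1(iv) bounds their fourth moments. Lyapunov's theorem gives $Z\rightsquigarrow AN$. Their empirical covariance converges in probability, and their empirical fourth moment is $O_p(1)$. The same theorem then gives $Z^*=Z_m(\Theta^*)\rightsquigarrow AN^*$ conditionally, in probability.

By (A.1), up to the isometry, the three scaled errors are
$$
\psi_m(Z),\qquad \psi_m(Z+Z^*)-\psi_m(Z),\qquad \partial\psi_m(Z)Z^* .
$$
A continuous real function of a Gaussian vector has an interval as its support, possibly a single point. Its quantile function is therefore continuous, and weak convergence to its law implies convergence of all quantiles. This proves the claim about $q$.

Apply the extended continuous mapping theorem to the pair consisting of $Z$ and the conditional law of $Z^*$. It gives joint convergence of $\|\Delta\|/\tau$ and the scaled conditional quantiles at levels $1-\alpha\pm\delta$. By (DKW), these quantiles enclose the empirical ones with probability tending to one. Let $\delta\downarrow0$. ∎

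*Proof of Proposition 1.* For the weight matrix $I+F$, put
$$
a=1+F_{11},\qquad b=T_\mu^\top(I+F)e_1,\qquad S=T_\mu^\top(I+F)T_\mu+L^{-2}I .
$$
Omitting the zero columns, the normal equations are
$$(a+1)\beta_1+Lb^\top\beta_2=a,\qquad b\beta_1+LS\beta_2=b.$$
Their solution is
$$
\beta_1=1-\delta,\qquad \beta_2=\frac\delta L S^{-1}b,\qquad \delta=\frac1{1+a-b^\top S^{-1}b}. \tag{C.1}
$$

Take
$$Z_m(F)=(Z_1,Z_2,Z_3)=(mF_{11},\ \sqrt m\,T^\top Fe_1,\ \sqrt m\,T_\mu^\top FT_\mu).$$
Then $a=1+Z_1/m$, $\sqrt m\,b=Z_2+a\mu$ and $S=T_\mu^\top T_\mu+Z_3/\sqrt m+L^{-2}I$. In $C^1$ on compact sets, we have $\delta\to1/2$ and $S\to I$. Hence
$$
4m(\beta_1-\tfrac12)=2\delta(Z_1-m\,b^\top S^{-1}b)\to Z_1-\|\mu+Z_2\|^2,\qquad 4m\beta_2\to\zeta(\mu+Z_2).
$$

At $F=\Theta$, the components $Z_1$ and $Z_2$ are uncorrelated, with variances $m\gamma\to\eta^2$ and $T^\top T\to I$. The component $Z_3$ has bounded variance and is absent from the limit. Subtract the values at $F=0$ and apply Lemma 4 along subsequences. This gives (3).

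The limit is nonzero, so $\Omega\ne0$ eventually. Also, $\operatorname{cond}(H+I)\le2+L^2\|T_\mu\|_{\rm op}^2\le2L^2$ eventually. ∎

## Appendix D. Proof of Theorem 2: the threshold in fixed dimension

Theorem 1 shows that (a) implies (b) and (c). For fixed $d$, the matrices $\Omega_0$ in its proof converge along a subsequence. Then $m\hat\epsilon^2/\|\Omega\|_F$ and $mq^2/\|\Omega\|_F$ have the same positive limit. So (d) holds with $\hat q=\hat\epsilon$ and any $K>1$.

Now suppose (a) fails. Along a subsequence, $m\gamma\to\eta^2<\infty$ and $\kappa\ge2cm$ for some $c>0$. We use (2) with $k=1$ and $L=\sqrt{cm}$, so that $\zeta=2/\sqrt c$.

**Undercoverage.** Take $T=e_2$ and $\mu=1/(2\varepsilon)$, with $\varepsilon$ small and fixed. After rescaling and sign changes, (3) becomes
$$
f(x_0,x)=\big(x+\varepsilon(x^2+\eta x_0),\ \varepsilon\zeta x\big).
$$
Restrict all Gaussian variables to absolute value at most $\log(1/\varepsilon)$. This discards probability $o(\varepsilon^3)$. Write $\tilde O$ for bounds that hold up to powers of $\log(1/\varepsilon)$.

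Consider $u(x)=x+\varepsilon a_1(x)+\varepsilon^2a_2(x)$, where $a_1$ is an even polynomial and $a_2$ an odd one, with coefficients polynomial in $x_0$. On the restricted range, $u$ is increasing. Its inverse at a bounded point $t$ is
$$t-\varepsilon a_1(t)+\varepsilon^2(a_1a_1'-a_2)(t)+\tilde O(\varepsilon^3).$$
Expand $\Phi$ at the inverses of $t$ and $-t$. The terms of order $\varepsilon$ cancel, so uniformly for $t\in[z/2,2z]$,
$$
\mathbb P(|u|\le t)=2\Phi(t)-1+\varepsilon^2\Phi'(t)\,\mathbb E\{2a_1(t)a_1'(t)-2a_2(t)-t\,a_1(t)^2\}+\tilde O(\varepsilon^3). \tag{D.1}
$$

Put $\sigma=1+2\varepsilon x$. When $|x|\ge z/4$, we have $\|f\|/\sigma=|u(x)|+\tilde O(\varepsilon^3)$, with
$$
a_1(t)=\eta x_0-t^2,\qquad a_2(t)=2t^3+(\zeta^2/2-2\eta x_0)t .
$$
When $|x|<z/4$, both $\|f\|/\sigma$ and $|u(x)|$ are below $z/2$. Hence (D.1) gives
$$
\mathbb P(\|f\|/\sigma\le t)=2\Phi(t)-1-\varepsilon^2\Phi'(t)\{t^5+(\eta^2+\zeta^2)t\}+\tilde O(\varepsilon^3). \tag{D.2}
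$$

Let $\iota=1$ for refitting and $\iota=0$ for linearization, and put $\varepsilon'=\varepsilon/\sigma$. The limiting bootstrap perturbation, divided by $\sigma$, is
$$
\big(x^*+\varepsilon'(\iota x^{*2}+\eta x_0^*),\ \varepsilon'\zeta x^*\big).
$$
Apply (D.1) conditionally, with $\varepsilon'$, $a_1(t)=\iota t^2+\eta x_0^*$ and $a_2(t)=\zeta^2t/2$. Since $\varepsilon'^2=\varepsilon^2+\tilde O(\varepsilon^3)$, the conditional $(1-\alpha)$-quantile of its norm is
$$
z+\tfrac12\varepsilon^2\{\iota(z^5-4z^3)+(\eta^2+\zeta^2)z\}+\tilde O(\varepsilon^3),
$$
uniformly on the restricted range. Substituting into (D.2) gives
$$
\mathbb P(\|f\|\le\hat c_f)=1-\alpha-4z^3\Phi'(z)\varepsilon^2+\tilde O(\varepsilon^3),
$$
$$
\mathbb P(\|f\|\le\tilde c_f)=1-\alpha-z^5\Phi'(z)\varepsilon^2+\tilde O(\varepsilon^3).
$$
Both are below $1-\alpha$ for small $\varepsilon$. The portmanteau theorem proves undercoverage, so (b) and (c) fail.

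**Impossibility of quantile estimation.** Suppose (d) holds with constant $K$. Let $q_\mu$ be the $(1-\alpha)$-quantile of the norm of (3) at a standard Gaussian argument. Since $q_\mu\to\infty$ as $\mu\to\infty$, we can fix $\mu_1>0$ with $q_{\mu_1}>K^2q_0$.

Take $n=m^3+1$. Draw the last $m^3$ coordinates of $T$ independently from $N(0,m^{-3})$, independently of the sketch. The choices $\mu=0$ and $\mu=\mu_1$ define two priors on instances.

With probability tending to one, $|\|T\|^2-1|\le1/m$. Proposition 1 and Lemma 4 apply to every sequence of such $T$. Uniformly on this event, therefore, the instance eventually lies in $\mathcal D(d,\kappa)$ and $4mq\to q_\mu$. Comparing $4m\hat q$ with a fixed number in $(Kq_0,\,q_{\mu_1}/K)$ then distinguishes the two priors with error probabilities tending to zero.

Now condition on the sketch matrix, and let $\varsigma=(s_{i1})_{i\le m}$. The compressed responses and first design coordinates both equal $\varsigma$. The second design coordinates, divided by $L$, have law
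$$
N(\mu\varsigma/\sqrt m,\ \Gamma),\qquad \Gamma_{il}=m^{-3}\sum_{j\ge2}s_{ij}s_{lj}.
$$
Here $\mathbb E\|\Gamma-I\|_F^2\le C/m$, and $\|\varsigma\|^2/m\to1$ in probability. The total variation distance between the two laws of the observations therefore tends to $2\Phi(\mu_1/2)-1<1$. This is a contradiction. ∎

## Appendix E. Proof of Theorem 3: growing dimension

Sufficiency is Theorem 1. For necessity, pass to a subsequence on which $m\gamma=O(d^2)$. If $m\gamma$ is bounded along a further subsequence, use the undercoverage example of Appendix D, padded with zero columns.

Otherwise $m\gamma\to\infty$. Choose a fixed $c>0$ small enough that $k=\lfloor c\sqrt{m\gamma}\rfloor\le d-1$. Use (2) with $n=k+1$, $T=[e_2,\dots,e_{k+1}]$, $\mu=0$ and $L=m^2$. The zero columns can be ignored. Since $k^2=O(m)$, Lemma 2 gives $\|\Theta\|_{\rm op}+\|\Theta^*\|_{\rm op}=o_p(1)$.

Put $\tau=\sqrt{\gamma/m}$, so that $m\tau\to\infty$, and evaluate (C.1) at $F=\Theta$. All coordinates of $\Delta$ and $\tilde\Delta^*$ after the first have total norm $O_p(1/L)=o_p(\tau)$.

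Given the first column of the sketch, the $k$ coordinates of $\sqrt m\,b$ are i.i.d. and centered. They have variance $a$ and fourth moment at most $Ca^2$. Thus $m\|b\|^2/k\to1$ in probability, and so $b^\top S^{-1}b/\tau\to c$. By Assumption 1 and Lyapunov's theorem, $\Theta_{11}/\tau\rightsquigarrow N(0,1)$, and the same holds conditionally for $\Theta^*_{11}/\tau$. Therefore
$$
4\Delta_1/\tau\rightsquigarrow N(-c,1).
$$

Let $v=S^{-1}b$, so that $\|v\|^2=O_p(\tau)$. Differentiating (C.1) gives
$$
\tilde\Delta_1^*=\delta^2\{\Theta^*_{11}-2v^\top T^\top\Theta^*e_1+v^\top T^\top\Theta^*Tv\}.
$$
The last term is $o_p(\tau)$. For the middle term, put $b^{(i)}=s_{i1}T^\top s_i$ and $\Gamma=m^{-1}\sum_ib^{(i)}b^{(i)\top}$. Then $\mathbb E\|\Gamma-I\|_F^2\le Ck^2/m=O(1)$, and hence
$$
\mathbb E^*(v^\top T^\top\Theta^*e_1)^2\le v^\top\Gamma v/m=O_p(\tau/m)=o_p(\tau^2).
$$

It follows that $4\tilde\epsilon/\tau\to z$ in probability. Coverage tends to $\Phi(z+c)-\Phi(-z+c)<1-\alpha$. ∎

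## Appendix F. Proof of Proposition 2: limits under Rademacher entries

We pass to subsequences so that all bounded deterministic quantities below converge. For least squares, (A.2) holds with $P=I$ whenever $\|M\|_{\rm op}<1$. The proof of Lemma 4 uses the representation only where $\sqrt m\,M$ and $\sqrt m\,M^*$ are bounded, so it still applies.

**The case $\lim v_1>0$.** Then $W/\nu$ is bounded. Apply Lemma 4 to (A.2), with $\tau=\nu/\sqrt m$ and $Z_m(\Theta)=(\sqrt m\,g,\sqrt m\,M)$. The limit is linear and satisfies $\mathbb E\|f(N)\|^2=1$.

**The case $v_1\to0$.** Define
$$
\Pi=\big(\omega_1p_jM_{1j}/\sqrt m\big)_{j\ge2},\qquad \tau^2=\mathbb E\|Wg\|^2+\mathbb E\|\Pi\|^2,
$$
$$
Z_m(\Theta)=(\omega_1g_1/\tau,\ \Pi/\tau,\ \sqrt m\,g,\ \sqrt m\,M).
$$
This vector has bounded covariance. Let $G_0$, $\Xi$ and $G$ be the jointly Gaussian limits of $\omega_1g_1/\tau$, $\Pi/\tau$ and $(\sqrt m\,g_j)_{j\ge2}$.

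By Lemma 1(iii), $\operatorname{Var}\xi(a,r)\ge1/3-v_1^2$ for every unit vector $a\perp U_1$. Hence $\operatorname{Var}G\succeq I/3$. Since $\omega_j^2v_j^2/m\le\tau^2$, the numbers $\omega_j/(\tau\sqrt m)$ for $j\ge2$ have finite limits $c_j$.

The first row of $(I+MP)h=g$ gives
$$
\frac{\omega_1h_1}{\tau}=\frac1{1+p_1M_{11}}\Big\{\frac{\omega_1g_1}\tau-\sum_{j\ge2}\frac{\Pi_j}{\tau}\sqrt m\,h_j\Big\}.
$$
Also $\sqrt m\,h=(I+MP)^{-1}\sqrt m\,g$. As a function of $\sqrt m\,M$, the inverse tends to $I$ in $C^1$ on compact sets. Lemma 4 therefore yields the limit
$$
f=(G_0-\Xi^\top G,\ \operatorname{diag}(c_j)G),\qquad \mathbb EG_0^2+\mathbb E\|\operatorname{diag}(c_j)G\|^2+\mathbb E\|\Xi\|^2=1. \tag{F.1}
$$
Write $G=(\operatorname{Var}G)^{1/2}x$, and express $(G_0,\Xi)$ linearly in $x$ and an independent standard Gaussian vector $\bar x$. This is the form (4).

**The limit does not vanish.** Let $\mathcal J=\{j\ge2:p_j\to1\}$. If $j\ge2$ and $j\notin\mathcal J$, the identity $\lambda\omega_j^2=p_j(1-p_j)$ gives
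$$\omega_1p_j\le p_j/(2\sqrt\lambda)=O(\omega_j).$$
Hence $\Xi_j=0$ for such $j$.

Put $t_m=\omega_1/(m\tau)$ and $\Lambda=\mathbb E\,\Xi G^\top$. By Lemma 1(i),
$$
\Lambda_{jl}=\lim t_mp_j\Big\{(U_1^\top r)\mathbf 1\{j=l\}-2\sum_iU_{i1}r_iU_{ij}U_{il}\Big\}. \tag{F.2}
$$
Thus the $\mathcal J\times\mathcal J$ block of $\Lambda$ is symmetric, and the rows outside $\mathcal J$ vanish. It follows that $\operatorname{tr}\Lambda^2\ge0$. The Gaussian fourth-moment formula now gives
$$
\operatorname{Var}(\Xi^\top G)=\operatorname{tr}(\operatorname{Var}\Xi\operatorname{Var}G)+\operatorname{tr}\Lambda^2\ge\tfrac13\mathbb E\|\Xi\|^2+\operatorname{tr}\Lambda^2. \tag{F.3}
$$
The linear and quadratic parts of $f$ are uncorrelated, so (F.1) and (F.3) show that $f\not\equiv0$.

**Least squares.** Here $U_1^\top r=0$ and every $p_j=1$, and we have $\mathbb Ef_1=-\operatorname{tr}\Lambda$. If $d=2$, then $(\operatorname{tr}\Lambda)^2=\operatorname{tr}\Lambda^2\le\operatorname{Var}f_1$ by (F.3).

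If $d\ge3$, Lemma 1(iii) with $b=U_1$ gives $\mathbb E\|\Pi/\tau\|^2\ge t_m^2/3$. By (F.2) and Cauchy–Schwarz, $|\operatorname{tr}\Lambda|\le2\lim t_m$. Therefore
$$(\operatorname{tr}\Lambda)^2\le12\,\mathbb E\|\Xi\|^2\le36\operatorname{Var}f_1. \qquad∎$$

## Appendix G. Proof of Theorem 4: worst-case coverage and inflation

Put $k=d-1$ and $F_k(t)=\mathbb P(\chi_k\le t)$.

**The example.** Apply Proposition 1 with $\mu=0$, $T=[e_2,\dots,e_d]$ and $L/\sqrt m\to\infty$. The limit is $f=(-\|x\|^2,0)$, for which $\tilde c_f=2z\|x\|$. Hence $\|\Delta\|/\tilde\epsilon\rightsquigarrow\chi_k/(2z)$. This proves
$$\mathcal C_d(\tilde\epsilon)\le F_k(2z),\qquad \mathcal I_d(\tilde\epsilon)\ge\sqrt d/(2z)-C_\alpha .$$

**Reduction to limits.** Proposition 2 and the portmanteau theorem give
$$
\mathcal C_d(t\tilde\epsilon)\ge\inf_f\mathbb P\{\|f(N)\|<t\,\tilde c_f(N)\},
$$
where $f$ ranges over the limits in that proposition. The analogous inequality holds for refitting. For a nonzero linear $f$, the probability at $t=1$ equals $1-\alpha$. It remains to treat nonlinear maps of the form (4).

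**Lemma 5 (A quantile inequality).** There is $c_\alpha>0$ such that, for every vector $a$ and matrix $D$, the $(1-\alpha)$-quantile of $(a^\top N)^2+\|DN\|^2$ is at least $z^2\|a\|^2+c_\alpha\|D\|_F^2$.

*Proof.* The case $D=0$ is immediate, and the case $a=0$ follows from (CW). Otherwise, scale and rotate so that $a=e_1$. Put $t=c\|D\|_F^2$ and $u=\max(z^2-t,\,z^2/4)$.

For any value of $N_1$ with $N_1^2>u$, the conditional mean of $\|DN\|^2$ is at least $\min(1,z^2/4)\|D\|_F^2$. By (CW), the conditional probability that $\|DN\|^2\le2t$ is then at most $C_\alpha\sqrt c$. Therefore
$$
\mathbb P(N_1^2+\|DN\|^2\le z^2+t)\le1-\alpha-\mathbb P(u<N_1^2\le z^2)+C_\alpha\sqrt c\;\mathbb P(u<N_1^2\le z^2+t).
$$
Both probabilities on the right are comparable to $\min(t,1)$, with constants depending only on $\alpha$. For small $c$, the right side is below $1-\alpha$. ∎

For the maps (4), the lemma gives
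$$
\tilde c_f^{\,2}\ge z^2\|\nabla f_1\|^2+c_\alpha\|D\|_F^2\ge c_\alpha'\|\partial f\|_F^2 . \tag{G.1}
$$

**Inflation factors.** Let $\mathcal V$ be a nonzero, nonnegative polynomial of degree at most two. Markov's inequality and (CW) give the implication
$$
\mathbb E\|Y\|^2\le C\,\mathbb E\mathcal V(N)\quad\Longrightarrow\quad\|Y\|=O_p(\mathcal V(N)^{1/2}), \tag{G.2}
$$
uniformly in the dimension, in $\mathcal V$ and in the random vector $Y$.

For linearization, write
$$
f=\tfrac12(x^\top\nabla_xf_1)e_1+f^\circ,\qquad f^\circ=\big(b^\top\bar x+\tfrac12x^\top(\ell+J\bar x),\ Dx\big).
$$
Direct calculation gives $\mathbb E\|f^\circ\|^2\le\mathbb E\|\partial f\|_F^2$. By (G.1) and (G.2),
$$
\frac{\|f\|}{\tilde c_f}\le\frac{\|x\|}{2z}+O_p(1)=\frac{\sqrt d}{2z}+O_p(1),
$$
uniformly in $d$ and $f$. This proves the upper bound on $\mathcal I_d(\tilde\epsilon)$.

For refitting, put $\mathcal V(v)=\mathbb E\|f(v+N^*)-f(v)\|^2$. This equals a nonnegative constant plus $\|\partial f(v)\|_F^2$, so it is a convex quadratic. Jensen's inequality gives $\mathbb E\|f(N)\|^2=\mathcal V(0)\le\mathbb E\mathcal V(N)$. By (CW) in degree four, $\hat c_f^{\,2}\ge c_\alpha\mathcal V$. Thus (G.2) gives $\|f\|/\hat c_f=O_p(1)$ uniformly, which completes (ii).

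For least squares, Proposition 2 and the Gaussian Poincaré inequality give $\mathbb E\|f\|^2\le37\,\mathbb E\|\partial f\|_F^2$. Now (G.1) and (G.2) prove (iii).

**The lower bound on coverage.** Take any sequence of nonlinear maps (4) with $k\to\infty$. We must show that
$$
\liminf_{k\to\infty}\frac{\mathbb P(\|f\|<\tilde c_f)}{F_k(2z)}\ge1. \tag{G.3}
$$
The density of $\chi_k$ is proportional to $t^{k-1}e^{-t^2/2}$. Hence $F_k$ is convex on $[0,\sqrt{k-1}]$, and
$$
F_k(u)/F_k(t)\le(u/t)^ke^{t^2/2}\qquad(0<u<t). \tag{G.4}
$$

Write $x=\rho\theta$, where $\theta$ is uniform on the sphere and $\rho$ is an independent symmetric variable with $|\rho|\sim\chi_k$. Then
$$
f_1=a_0+a_1\rho+a_2\rho^2,\qquad a_0=b^\top\bar x,\quad a_1=\theta^\top(\ell+J\bar x),\quad a_2=\theta^\top Q\theta .
$$
The event $\mathcal E=\{\|D\theta\|^2\le k^{-1/2}\|D\|_F^2\}$ has probability at least $1-k^{-1/2}$. On $\mathcal E$, for $\rho$ in any fixed bounded interval and $k$ large, (G.1) gives
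$$
|f_1|<z\|\nabla f_1\|\quad\Longrightarrow\quad\|f\|<\tilde c_f. \tag{G.5}
$$

Put $A^2=\mathbb Ea_2^2$ and $S^2=\|b\|^2+\|\ell\|^2+\|J\|_F^2$. Then $\mathbb Ea_0^2\le S^2$ and $\mathbb Ea_1^2\le S^2/k$. Along a subsequence, either $A/S\to0$ or $S/A$ is bounded.

*Case $A/S\to0$.* Let $Y=\|\nabla f_1(0,\bar x)\|$. Then $Y\ge\|b\|$ and $\mathbb EY^2=S^2$. By (CW), $S/Y=O_p(1)$, so $a_1$ and $a_2$ are $o_p(Y)$. Also, $|a_0|\le zY/2$ with probability at least $\mathbb P(|N_1|\le z/2)$.

Thus, with probability bounded away from zero over $(\theta,\bar x)$, the event $\mathcal E$ holds and $|f_1|<zY$ for all $|\rho|\le3z$. The gradient is affine in $\rho$, so its norm is at least $Y$ on one of the two half-lines. By (G.5), coverage is at least $cF_k(3z)$. By (G.4), the ratio in (G.3) tends to infinity.

*Case $S=O(A)$.* Apply (CW) to $x^\top Qx=\rho^2a_2$, and use $\rho^2/k\to1$ in probability. This gives $A/|a_2|=O_p(1)$. Consequently,
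$$
\mu=\frac{a_1}{2a_2}=o_p(1),\qquad \vartheta=-\frac{a_0}{a_2}=O_p(1),
$$
and $\vartheta$ has a symmetric law. In these variables,
$$
f_1=a_2\{(\rho+\mu)^2-\mu^2-\vartheta\},\qquad \|\nabla f_1\|\ge|\partial_\rho f_1|=2|a_2|\,|\rho+\mu| .
$$

Fix $K$. Suppose that $\mathcal E$ holds, $|\mu|\le z/2$ and $-z^2/2\le\vartheta\le K$. Put $t=(z^2+\mu^2+\vartheta)^{1/2}\ge z/\sqrt2$. The premise of (G.5) holds whenever $|t-z|<|\rho+\mu|<t+z$, and in particular whenever $t<|\rho+\mu|<t+z$. Given $(\theta,\bar x)$, the last event has probability
$$
\frac12\sum_\pm\{F_k(t+z\pm\mu)-F_k(t\pm\mu)\}\ge(1-o(1))\,F_k\big(z+\sqrt{z^2+\vartheta}\big).
$$
The inequality follows from (G.4) and the convexity of $F_k$. It is uniform in the stated ranges of $\mu$ and $\vartheta$.

Define $H_k(\vartheta)=F_k(z+\sqrt{z^2+\vartheta})/F_k(2z)$ for $\vartheta\ge-z^2/2$, and $H_k(\vartheta)=0$ otherwise. This function is nondecreasing, and $H_k(0)=1$. Since $F_k''(t)/F_k'(t)=(k-1)/t-t$, it is convex on $[-z^2/2,z^2/2]$ for large $k$. By (G.4), also $H_k(z^2/2)\ge2$ for large $k$. Therefore $\bar H_k=\min(H_k,2)$ satisfies
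$$
\bar H_k(\vartheta)+\bar H_k(-\vartheta)\ge2\qquad\text{for every }\vartheta .
$$

By symmetry, $\mathbb E\bar H_k(\vartheta)\ge1$. The ratio in (G.3) is thus at least
$$
(1-o(1))\{1-2\,\mathbb P(\mathcal E^c)-2\,\mathbb P(|\mu|>z/2)-2\,\mathbb P(\vartheta>K)\}.
$$
Letting $k\to\infty$ and then $K\to\infty$ proves (G.3), and with it (i). ∎
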